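# Message Passing with Imaginary Noise for Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear belief propagation (NLBP) solves a convex relaxation of MAP inference in a collective graphical model (CGM), and its output is often used in place of the posterior mean. We ask whether the same messages can compute the posterior mean itself. For Gaussian evidence they can: one adds *imaginary* Gaussian noise to the log-potentials at each step and averages the results. Our guarantee holds for every tree, all potentials and every observation, provided the observation noise exceeds the sensitivity of the counts by the square root of a logarithm, as it does in differential privacy. The number of belief propagation calls is polynomial in the number of observed counts and the inverse accuracy, and does not depend on the population size. The method also approximates the likelihood. Both tasks become NP-hard when the noise is a small constant times the sensitivity.

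## 1. Introduction

Parisi (1983) and Klauder (1983) proposed evaluating oscillatory integrals by running a Langevin equation in complex space. Ganesan and Fredrickson (2001) used this idea to correct the mean-field theory of polymers. The method can converge to a wrong answer, and its usual justification assumes decay conditions that must be checked on the simulation (Aarts et al., 2010; see Aarts & Sexty, 2026, for a review).

This paper connects that method to the NLBP algorithm of Sun, Sheldon and Kumar (2015). Learning a CGM requires the posterior mean of the contingency tables, and Sun et al. substitute the NLBP solution for it. We show that under Gaussian evidence NLBP is the noiseless limit of a complex Langevin iteration. We then prove that restoring the noise corrects the error of the substitution. To our knowledge, this is the first polynomial-time correctness theorem for complex Langevin on a non-Gaussian family of unbounded dimension.

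Earlier guarantees for this inference problem are much weaker.

- Exact algorithms are polynomial in the population size $M$ or in the domain size, but not in both (Sheldon et al., 2013).
- The Gaussian approximation of Liu et al. (2014) is justified as $M\to\infty$ with the model fixed.
- The samplers of Sheldon and Dietterich (2011) and Ju et al. (2022) were given without polynomial mixing bounds.
- For two-state individuals the posterior is an Ising model. The mixing condition of Eldan et al. (2022) can then require noise $\sqrt M$ times the sensitivity. Mikulincer and Sohn (2025) go beyond it for one released statistic, and Guo et al. (2026) give a further spectral criterion in work on vector balancing. These chains must visit every individual.

Our result allows exponentially many states per individual and any number of released counts, and it never represents an individual.

## 2. Collective Graphical Models

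Let $p(x)\propto\prod_{(u,v)\in E}\phi_{uv}(x_u,x_v)$ be a model on a tree, with finite domains and nonnegative potentials. Draw $x^{(1)},\dots,x^{(M)}$ independently from $p$. A *cell* $c$ is an entry of a node or edge table, and $n_c$ is the number of individuals in it.

An arbitrary set $O$ of $d$ cells is observed, so both node and edge evidence are covered. Let $s(x)\in\{0,1\}^d$ indicate the observed cells containing $x$. The observation is
$$y=n_O+\sigma\,\mathcal N(0,I),\qquad n_O=\sum_m s(x^{(m)}).$$
The *sensitivity* is $\Delta=\max_{x,x'}|s(x)-s(x')|$, where $|\cdot|$ is the Euclidean norm. We want $\mathbb E[n_c\mid y]$ and the density $p(y)$.

**Example.** A phone carrier releases all transition counts of a mobility model, so $\Delta\le\sqrt{2|E|}$. The Gaussian mechanism for $(\epsilon_{\rm dp},\delta_{\rm dp})$-differential privacy takes $\sigma=\Delta\sqrt{2\log(1.25/\delta_{\rm dp})}/\epsilon_{\rm dp}$ (Dwork & Roth, 2014). With the customary choice $\delta_{\rm dp}\le1/M$, this is at least $\Delta\sqrt{2\log M}/\epsilon_{\rm dp}$.

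### 2.1. Approximate MAP Inference

For Gaussian evidence, NLBP multiplies the potential of each observed cell $c$ by $e^{\lambda_c}$. It computes marginals $z$, scaled to sum to $M$, by belief propagation (BP), and then sets $\lambda=(y-z_O)/\sigma^2$. Its fixed point $\lambda^*$ is the minimizer of the strongly convex function
$$\Gamma(\lambda)=\tfrac12\sigma^2|\lambda|^2-\lambda\cdot y+M\log\mathbb E_p\,e^{\lambda\cdot s}.$$
Let $p^*\propto p\,e^{\lambda^*\cdot s}$. The NLBP solution $n^*$ is $M$ times the marginals of $p^*$.

We treat $\lambda^*$ as given and assume exact arithmetic. The ellipsoid method finds $\lambda^*$ in time polynomial in the input length and the number of bits required. An approximation to $\lambda^*$ is the exact fixed point for a nearby $y$.

### 2.2. The Posterior Distribution

Put
$$X(x)=\frac{s(x)-n_O^*/M}{\sigma},\qquad S=\sum_mX(x^{(m)}),\qquad \varepsilon=\frac\Delta\sigma .$$
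Then $X$ has mean zero under $p^*$, and its range has diameter $\varepsilon$. Since $y-n_O=\sigma(\sigma\lambda^*-S)$,
$$p(x^{(1)},\dots,x^{(M)}\mid y)\ \propto\ e^{-|S|^2/2}\prod_mp^*(x^{(m)}),\tag{1}$$
$$p(y)=(2\pi\sigma^2)^{-d/2}\,e^{\Gamma(\lambda^*)}\,\mathbb E_{p^*}e^{-|S|^2/2}.\tag{2}$$

## 3. Message Passing Algorithm

For $w\in\mathbb C^d$, define $\chi(w)=\mathbb E_{p^*}e^{w\cdot X}$ and $p_w=p^*e^{w\cdot X}/\chi(w)$. Dot products are bilinear. Write $\langle g\rangle_w=\sum_xp_w(x)g(x)$, and let $\mathrm{Cov}_w$ be the corresponding bilinear covariance. Whenever $\chi(w)\ne0$, one pass of BP with unnormalized complex messages gives the marginals of $p_w$. Set
$$b(w)=w+M\langle X\rangle_w,\qquad H(w)=Db(w)=I+M\,\mathrm{Cov}_w(X,X).$$
At real points $\theta$, $b$ is the gradient of the convex function $\Phi(\theta)=|\theta|^2/2+M\log\chi(\theta)$. We have $\Phi(0)=0$ and $b(0)=0$.

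In the coordinates $\lambda=\lambda^*+w/\sigma$, the NLBP update is $w\leftarrow w-b(w)$.

### 3.1. NLBP with Imaginary Noise

Our algorithm damps this update, preconditions it, and adds noise.

> **Algorithm 1.** Input: $\lambda^*$, $n^*$, step size $\alpha$, run length $k_0$, number of runs $R$.
>
> Set $\Lambda=2100\,d^3$ and $P=I+(M/\Lambda)\,\mathrm{Cov}_0(X,X)$, using $d$ clamped BP calls.
>
> In each of $R$ independent runs, start from $w=0$ and repeat $k_0$ times, with fresh $\xi\sim\mathcal N(0,I)$:
> $$w\leftarrow w-\alpha P^{-1}b(w)+i\sqrt{2\alpha}\,P^{-1/2}\xi.\tag{3}$$
> Return the averages, over the final states of the runs, of
> $$\hat n_c=M\,\mathrm{Re}\,\langle 1_c\rangle_w\quad\text{and}\quad \tilde n_O=n_O^*-\sigma\,\mathrm{Re}\,w .$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/2$ and suppose*
$$\sigma\ge C_0\,\Delta\sqrt{\log(Md/\delta)}.\tag{4}$$
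*One can choose $1/\alpha,k_0,R\le(d/\delta)^{O(1)}$, depending only on $d$ and $\delta$, so that for all potentials, all $y$ and any cell $c$, each of the following holds with probability at least $1-\delta$.*

*(a) $|\hat n_c-\mathbb E[n_c\mid y]|\le\delta\sqrt{1+n_c^*}$.*

*(b) If $c$ is observed, $|\tilde n_c-\mathbb E[n_c\mid y]|\le\delta\sigma$.*

*Moreover, (c) runs of (3) with $(d\log(2M)/\delta)^{O(1)}$ steps in total determine $p(y)$ within a factor $e^{\pm\delta}$, with probability at least $1-\delta$.*

In the privacy example, (4) holds whenever $d/\delta\le M^2$ and $\epsilon_{\rm dp}$ is below an absolute constant.

The proof occupies the rest of this section. We first show that the iterates stay in a region where BP contracts. We then show that the algorithm and the posterior satisfy the same integration-by-parts identity, and that this identity determines the averages we need.

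**Conventions.** We fix constants in the following order: a small $\eta$, a large $A$, a larger $B$, then $N_0$, and finally $C_0$. Put $N=\max(N_0,Md/\delta)$ and $\ell=B\log N$. We may assume $\ell\le N$ and, by (4),
$$\varepsilon\le\eta/(6\sqrt\ell).$$

- The symbol $\mathrm{poly}$ means $N^{O(1)}$, with exponent independent of $A$ and $B$.
- A *fine run* is iteration (3) with a step $\beta\in[N^{-A}/2,N^{-A}]$ that divides $\alpha$, for at most $K=\lfloor N/\beta\rfloor$ steps. Fine runs appear only in the analysis.
- We write $a\approx a'$ for $|a-a'|\le\mathrm{poly}\sqrt\beta$.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^{O_A(1)}e^{-\Omega(\ell)}$. For large $B$ this is below any fixed power of $\beta$, even after union bounds over steps.
- If a quantity is defined and at most $\mathrm{poly}$ on such an event, its expectation is taken over that event. The choice of event affects the value by less than $\beta^2$.

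Finally, $\|u\|_P^2=\bar u\cdot Pu$ and $T_a(w)=w-aP^{-1}b(w)$.

### 3.2. Stability

For real $\theta$ and complex $v$, define
$$D_\theta(v)=\frac1\ell\log\Big\langle\exp\Big(\frac\ell\eta\,\big|v\cdot(X-\langle X\rangle_\theta)\big|\Big)\Big\rangle_\theta,\qquad \mathcal K_\theta=\{\theta+v:D_\theta(v)\le1\}.$$
The function $D_\theta$ is convex and $(\varepsilon/\eta)$-Lipschitz. The set $\mathcal K_\theta$ is closed and convex, contains $\theta$, and is invariant under complex conjugation.

Let $g,g'$ denote real functions of $x$ with oscillation at most one, and put $V_\theta(g)=1+M\,\mathrm{Var}_\theta(g)$. For a real unit vector $a$ we have $V_\theta(a\cdot X)=a\cdot H(\theta)a$. Since $p_\theta\le e^{\varepsilon|\theta-\theta'|}p_{\theta'}$,
$$V_\theta\le e^{\varepsilon|\theta-\theta'|}V_{\theta'},\qquad H(\theta)\preceq e^{\varepsilon|\theta-\theta'|}H(\theta').\tag{5}$$

Call a complex matrix $H$ *close to* a positive definite matrix $\bar H$ if $\|\bar H^{-1/2}(H-\bar H)\bar H^{-1/2}\|\le1/2$. By Cauchy–Schwarz, closeness is preserved when both matrices are averaged. If also $\bar H\preceq UP$, then
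$$\mathrm{Re}\,(\bar u\cdot Hu)\ge\tfrac12\|u\|_{\bar H}^2,\qquad \|P^{-1}Hu\|_P^2\le\tfrac94U\|u\|_{\bar H}^2.$$
Hence, for $0<a\le1/(5U)$,
$$\|P^{-1}Hu\|_P\le2U\|u\|_P,\qquad \|u-aP^{-1}Hu\|_P^2\le\|u\|_P^2-\tfrac a2\|u\|_{\bar H}^2.\tag{6}$$
We always have $I\preceq H(\theta)\preceq(1+M)I$ and $P\succeq I$, so the step $a=\beta$ is always allowed.

**Lemma 1.** *If $w\in\mathcal K_\theta$, then $\chi(w)\neq0$, $\sum_x|p_w(x)|\le2$, and*
$$M\,|\mathrm{Cov}_w(g,g')-\mathrm{Cov}_\theta(g,g')|\le\tfrac14\sqrt{V_\theta(g)V_\theta(g')}.$$
*In particular, $H(w)$ is close to $H(\theta)$.*

*Proof.* Let $W=(w-\theta)\cdot(X-\langle X\rangle_\theta)$. From $\langle e^{\ell|W|/\eta}\rangle_\theta\le e^\ell$ we get
$$\langle e^{|W|}1_{|W|>2\eta}\rangle_\theta\le e^{2\eta-\ell}.$$
Thus $\langle e^W\rangle_\theta=1+O(\eta)$. The ratio $q=p_w/p_\theta=e^W/\langle e^W\rangle_\theta$ therefore satisfies $|q-1|\le O(\eta)+q'$, where $q'\ge0$ and $\langle q'\rangle_\theta=O(e^{-\ell})$. This gives the first two claims.

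Center $g$ and $g'$ under $p_\theta$. The difference of covariances is
$$\langle(q-1)gg'\rangle_\theta-\langle(q-1)g\rangle_\theta\langle(q-1)g'\rangle_\theta=O(\eta)\sqrt{\mathrm{Var}_\theta g\,\mathrm{Var}_\theta g'}+O(e^{-\ell}),$$
which proves the inequality. Applying it to linear functions of $X$ shows that the real and imaginary parts of $H(\theta)^{-1/2}(H(w)-H(\theta))H(\theta)^{-1/2}$ each have norm at most $1/4$. ∎

Call a random vector $w$ *regular with center $\theta$* if w.o.p. it equals $\hat w(\xi)$, where $\xi$ is a standard Gaussian vector of any dimension, $\hat w$ is 3-Lipschitz, and
$$\hat w(-\xi)=\overline{\hat w(\xi)},\qquad \theta=\mathbb E\hat w,\qquad|\theta|\le\mathrm{poly}.$$
The symmetry forces $\theta$ to be real. This is what makes the method work: wherever the center drifts, $p_\theta$ remains a probability distribution.

**Lemma 2.** *Let $w,w'$ be regular with centers $\theta,\theta'$, and put $\theta^s=(1-s)\theta+s\theta'$. Then w.o.p. the unit ball about $w$ lies in $\mathcal K_\theta$, and $(1-s)w+sw'\in\mathcal K_{\theta^s}$ for all $s\in[0,1]$. Consequently $b(w)-b(w')=\tilde H(w-w')$, with $\tilde H$ close to $\int_0^1H(\theta^s)\,ds$.*

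*Proof.* An $L$-Lipschitz real function $f$ of a standard Gaussian satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Put $v=\hat w-\theta$ and fix a real $\vartheta$. For each $x$, the variable $W=v\cdot(X(x)-\langle X\rangle_\vartheta)$ then satisfies $\mathbb Ee^{t|W|}\le4e^{9t^2\varepsilon^2}$. Averaging over $x$ and applying Markov's inequality gives
$$\Pr[D_\vartheta(v)>1/2]\le4\exp(9\ell^2\varepsilon^2/\eta^2-\ell/2)\le4e^{-\ell/4}.$$
Taking $\vartheta=\theta$ proves the claim about the ball.

The map $\vartheta\mapsto D_\vartheta(v)$ is $(1+|v|)$-Lipschitz, and $|v|\le\mathrm{poly}$ w.o.p. A union bound over $\mathrm{poly}$ values of $s$ therefore gives $D_{\theta^s}(v)\le1$ for all $s$. The same holds for $w'-\theta'$. Convexity of $D_{\theta^s}$ gives the claim about the segment, and integrating $H$ along it gives the last claim. ∎

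**Lemma 3.** *Consider a fine run in which either $P=I$ and $w_0$ is regular, or $P$ is as in Algorithm 1 and $w_0=0$. There are deterministic real points $\theta_0,\theta_1,\dots$ such that the following holds whenever $H(\theta_j)\succeq P/2$ for all $j<k$.*

*The iterate $w_k$ is regular with center $\theta_k$. Moreover, w.o.p. each map $\Psi_{j,k}$, taking the state at step $j$ to the state at step $k$, is holomorphic on the $P$-unit ball about $w_j$. Its Lipschitz constant there, in the $P$-norm, is at most $(1-\beta/4)^{(k-j)/2}$.*

*Proof.* Define an auxiliary process by
$$\theta_j=\mathbb E\hat w_j,\qquad \hat w_{j+1}=T_\beta(\Pi_j\hat w_j)+i\sqrt{2\beta}\,P^{-1/2}\xi_{j+1},$$
where $\Pi_j$ is the $P$-norm projection onto $\mathcal K_{\theta_j}$. Both $\Pi_j$ and $T_\beta$ commute with conjugation, so the required symmetry persists.

The projection is nonexpansive. By Lemma 1 and (6), $T_\beta$ is $\sqrt{1-\beta/4}$-Lipschitz on $\mathcal K_{\theta_j}$. Since $9(1-\beta/4)+2\beta\le9$, induction shows that $\hat w_j$ is 3-Lipschitz into the $P$-norm, and hence into the Euclidean norm.

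By the proof of Lemma 2, $\mathcal K_{\theta_j}$ contains the unit ball about $\hat w_j$ except with probability $4e^{-\ell/4}$. So w.o.p. no projection acts, $w_j=\hat w_j$, and each step contracts the $P$-unit ball about one iterate into the ball about the next.

It remains to bound the centers. Cauchy–Schwarz gives $\|\mathbb E\Pi_j\hat w_j-\theta_j\|_P\le\beta$, and Lemma 1 gives $|M\langle X\rangle_w|\le2M$ on $\mathcal K_{\theta_j}$. Thus $\|\theta_{j+1}\|_P\le\|\theta_j\|_P+3\beta M$, so $|\theta_k|\le\mathrm{poly}$. ∎

### 3.3. Preconditioning

For $P=I$, the hypothesis of Lemma 3 is automatic. We now verify it for the preconditioner of Algorithm 1. This is the step that removes $M$ from the number of iterations.

Let $\mathcal C$ be the convex set of real points within distance 2 of $\{\Phi\le520d^3\}$. Squared Hellinger distance is at most relative entropy, and $\mathrm{KL}(p_0\|p_\theta)=\log\chi(\theta)$. Hence
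$$M\sum_x\big(\sqrt{p_\theta(x)}-\sqrt{p_0(x)}\big)^2\le\Phi(\theta).$$
Since $p_\theta\le2p_0+2(\sqrt{p_\theta}-\sqrt{p_0})^2$, we get $V_\theta\le(2+2\Phi(\theta))V_0$. The same bound holds with $V_\theta$ and $V_0$ exchanged. Together with (5), this gives
$$\Lambda^{-1}V_0\le V_\theta\le\Lambda V_0,\qquad P/2\preceq H(\theta)\preceq\Lambda^2P\qquad(\theta\in\mathcal C).\tag{7}$$

**Lemma 4.** *For the preconditioned fine run from $0$, every $\theta_k$ lies in $\mathcal C$, and $\rho_k:=(\mathbb E\|\hat w_k\|_P^2)^{1/2}\le8d$.*

*Proof.* Suppose $\theta_j\in\mathcal C$ for all $j<k$. By (7) and Lemma 3, $w_0,\dots,w_k$ are regular. Put $\bar H_j=\int_0^1H(s\theta_j)\,ds$. Apply Lemma 2 to $w_j$ and $0$, and then (6). For $j<k$ this gives
$$\rho_{j+1}^2\le\rho_j^2-\tfrac\beta2\,\mathbb E\|\hat w_j\|^2_{\bar H_j}+3\beta d.\tag{8}$$
Here the noise contributes $2\beta d$, and the exceptional event contributes less than $\beta$ by Cauchy–Schwarz.

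By (5) and $H(0)\succeq P$, we have $\bar H_j\succeq P/(1+|\theta_j|)\succeq P/(1+\rho_j)$. So $\rho_{j+1}\le\rho_j$ whenever $\rho_j\ge7d$. It follows that $\rho_j\le8d$ for $j\le k$. Inequality (8) also gives $\rho_j^2\le3\beta dj$.

Let $J=\lfloor1/(3\beta d)\rfloor$. If $k\le J$, then $|\theta_k|\le\rho_k\le1$ and we are done. Otherwise, Jensen's inequality and convexity give
$$\mathbb E\|\hat w_j\|_{\bar H_j}^2\ge\theta_j\cdot\nabla\Phi(\theta_j)\ge\Phi(\theta_j).$$
Summing (8) over $k-J\le j<k$ yields an index $j$ in this range with $\Phi(\theta_j)\le130d^2/(\beta J)\le520d^3$.

Start a second run from $0$ at step $k-j$, using the same subsequent noise. At step $k$ its center is $\theta_j$. The initial $P$-distance between the runs has mean at most $\rho_{k-j}\le1$. By Lemma 2 and (6), w.o.p. this distance never increases. Hence $|\theta_k-\theta_j|\le2$, and $\theta_k\in\mathcal C$. ∎

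### 3.4. Correctness

A function, possibly random, is *tame at $w$* if w.o.p. it is holomorphic and bounded by $\mathrm{poly}$ on a ball of radius $1/\mathrm{poly}$ about $w$. A *test function* is one that is tame at every regular $w$ independent of it, with exponents depending only on those of $w$. By Cauchy's estimates and Lemmas 1 and 2, test functions are closed under differentiation and under multiplication by $b_j(w)$ or, for $|g|\le1$, by $\langle g\rangle_w$.

Define
$$\mathcal AF=\operatorname{div}F+b\cdot F,\qquad \mathcal Lu=-\mathcal A\nabla u.$$
We say that $w$ *satisfies the Stein identity* if $\mathbb E\,\mathcal AF(w)\approx0$ for every vector $F$ of test functions independent of $w$. These are the Schwinger–Dyson equations of the physics literature.

Draw a population from the posterior (1), draw an independent $G\sim\mathcal N(0,I)$, and set
$$Z=-S+iG.$$
Given $S$, the vector $Z$ is regular with center $-S$.

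**Lemma 5.** *$Z$ satisfies the Stein identity, and $\mathbb E\,M\langle1_c\rangle_Z\approx\mathbb E[n_c\mid y]$.*

*Proof.* Fix a test function $f$, a real $r$ with $|r|\le M$, and a real unit vector $e$. Write $G=G^\perp+te$. Let $\tau\ge e^{-\ell}$ bound, for each $|s|\le1$, the probability that tameness fails at $r+se+iG$. Put $t_0=\sqrt{\log(1/\tau)}$.

We claim that w.o.p. the function $\zeta\mapsto f(r+iG^\perp+\zeta e)$ is holomorphic and bounded by $\mathrm{poly}$ on the rectangle $|\mathrm{Re}\,\zeta|\le1$, $|\mathrm{Im}\,\zeta|\le t_0$. Cut the rectangle into $\mathrm{poly}$ equal boxes, with diameter below the radius of tameness. If the claim fails on a box, then tameness fails at every point of its left side. The corresponding range of $t$ has Gaussian measure at least $\sqrt\tau/\mathrm{poly}$, and $t$ is independent of $(f,G^\perp)$. So each box fails with probability at most $\mathrm{poly}\sqrt\tau$, which proves the claim.

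We may therefore integrate by parts in $t$ and shift the contour within the rectangle. The boundary terms are at most $\mathrm{poly}\,e^{-t_0^2/2}$. For real $v$ with $|v|\le1$, this gives
$$\mathbb E\,[(\partial_jf+iG_jf)(r+iG)]\approx0,\tag{9}$$
$$\mathbb Ef(r-v+iG)\approx\mathbb E\big[f(r+iG)\,e^{iv\cdot G+|v|^2/2}\big].\tag{10}$$

Condition on all individuals except the $m$th, and let $r=-\sum_{m'\ne m}X(x^{(m')})$. The conditional law of $x^{(m)}$ is $\kappa\,p^*e^{r\cdot X-|X|^2/2}$, where $\kappa$ is a normalizing constant. Average (10), with $v=X(x^{(m)})$, under this law. For $|g|\le1$ and $w=r+iG$, we obtain
$$\mathbb E[g(x^{(m)})f(Z)]\approx\mathbb E[\kappa\,\chi(w)\langle g\rangle_wf(w)].$$
Replacing the pair $(g,f)$ by $(1,\langle g\rangle f)$ leaves the right side unchanged. Hence
$$\mathbb E[g(x^{(m)})f(Z)]\approx\mathbb E[\langle g\rangle_Zf(Z)].\tag{11}$$

Taking $f=1$ and $g=1_c$ proves the second assertion. The first follows from (9), (11) and
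$$b(Z)=iG+\sum_m\big(\langle X\rangle_Z-X(x^{(m)})\big).\qquad∎$$

The next two proofs use Taylor's formula with $P=I$. Suppose $u$ and $b$ are holomorphic and bounded by $\mathrm{poly}$ on a ball of radius $1/\mathrm{poly}$. On the concentric ball of half the radius, restricting to $|\xi|\le N$,
$$\mathbb E_\xi\,u\big(T_\beta w+i\sqrt{2\beta}\,\xi\big)=u(w)+\beta\mathcal Lu(w)+O(\mathrm{poly}\,\beta^{3/2}).\tag{12}$$

**Lemma 6.** *The final state $w_K$ of the preconditioned fine run from $0$ satisfies the Stein identity.*

*Proof.* Change coordinates by $w\mapsto P^{1/2}w$, $F\mapsto P^{1/2}F$ and $b\mapsto P^{-1/2}b$. This preserves $\mathcal AF$, tameness and the symmetry of $H=Db$, and it turns (3) into the iteration with $P=I$.

The operators $a_j=\partial_j+b_j$ commute with each other, and $\partial_ka_j=a_j\partial_k+H_{jk}$. This gives the commutation relation underlying the method of Helffer and Sjöstrand (1994):
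$$\mathcal L\mathcal AF=\mathcal A(\mathcal LF-HF).\tag{13}$$

Define $F_j=(D\Psi_{j,K})^{\mathsf T}(F\circ\Psi_{j,K})$. By Lemmas 3 and 4, $F_j$ is tame at $w_j$, uniformly in $j$. By the chain rule,
$$F_j(w)=(I-\beta H(w))\,F_{j+1}\big(T_\beta w+i\sqrt{2\beta}\,\xi_{j+1}\big).$$
The field $F_{j+1}$ is independent of $(w_j,\xi_{j+1})$. It is also tame at $w_j$, since w.o.p. $|w_{j+1}-w_j|\le\mathrm{poly}\sqrt\beta$.

Average over $\xi_{j+1}$ using (12). Up to errors $O(\mathrm{poly}\,\beta^{3/2})$,
$$\mathbb E_\xi F_j=F_{j+1}+\beta(\mathcal LF_{j+1}-HF_{j+1})\quad\text{near }w_j,$$
$$\mathbb E_\xi\,\mathcal AF_{j+1}(w_{j+1})=(\mathcal AF_{j+1}+\beta\mathcal L\mathcal AF_{j+1})(w_j).$$
The first error is holomorphic, so Cauchy's estimate lets us apply $\mathcal A$ to that line. By (13),
$$\mathbb E\,\mathcal AF_{j+1}(w_{j+1})-\mathbb E\,\mathcal AF_j(w_j)=O(\mathrm{poly}\,\beta^{3/2}).$$
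Summing over $j$ gives $\mathbb E\,\mathcal AF(w_K)\approx\mathbb E\,\mathcal AF_0(0)$. By the contraction in Lemma 3, the right side is at most $\mathrm{poly}\,e^{-N/9}$ in absolute value. ∎

In general, the Schwinger–Dyson equations have spurious solutions (Salcedo & Seiler, 2019). The next lemma shows that regularity excludes them. Its proof is a quantitative form of the interpolation argument of Aarts et al. (2010).

**Lemma 7.** *Let $h(w)$ be $M\langle1_c\rangle_w$, a coordinate of $w$, or $w\cdot w$. Then $\mathbb Eh(w_K)\approx\mathbb Eh(Z)$.*

*Proof.* Start two fine runs with $P=I$, from $v_0=Z$ and $v_0'=w_K$, using the same fresh noise. Given $S$, all their iterates are regular by Lemma 3. By Lemma 2 and (6), w.o.p. $|v_K-v_K'|\le\mathrm{poly}\,e^{-N/9}$. Hence $\mathbb Eh(v_K)\approx\mathbb Eh(v_K')$.

Let $u_k=h\circ\Psi_{1,k+1}$, where $\Psi$ now refers to this iteration. Lemma 3 applies to every regular starting point, so $u_k$ is a test function. It is independent of $v_0$ and of the first noise vector. Moreover $u_k(v_1)=h(v_{k+1})$, while $u_k(v_0)$ has the law of $h(v_k)$. By (12) and Lemma 5,
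$$\mathbb Eh(v_{k+1})-\mathbb Eh(v_k)=-\beta\,\mathbb E\,\mathcal A\nabla u_k(v_0)+O(\mathrm{poly}\,\beta^{3/2})=O(\mathrm{poly}\,\beta^{3/2}).$$
Summing gives $\mathbb Eh(v_K)\approx\mathbb Eh(Z)$. The same argument with Lemma 6 gives $\mathbb Eh(v_K')\approx\mathbb Eh(w_K)$. ∎

### 3.5. Step Size and Averaging

*Proof of Theorem 1.* We first couple one run of Algorithm 1 to $w_K$. Fix an accuracy $\delta'<1/2$, and write $t=k_0\alpha$ and $J=\alpha/\beta$.

Let $w'$ be a preconditioned fine run from $0$, driven by the last $k_0J$ noise vectors of the run ending at $w_K$. The centers of both runs lie in the convex set $\mathcal C$. By Lemmas 2 and 4, (6) and (7), their final $P$-distance has mean at most $8de^{-t/8}$.

Drive Algorithm 1 with normalized sums of the same noise over blocks of $J$ steps. Over block $l$, the run $w'$ performs update (3) with the additional error
$$e_l=-\beta\sum_{j=0}^{J-1}P^{-1}\big(b(w'_{lJ+j})-b(w'_{lJ})\big).$$
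By Lemma 2, (6) and (7), w.o.p. the map $P^{-1}b$ expands the $P$-distance between any two iterates, including $w_0'=0$, by at most $2\Lambda^2$. Therefore $\mathbb E\|P^{-1}b(w_j')\|_P\le16\Lambda^2d$, and
$$\mathbb E\sum_l\|e_l\|_P\le2t\Lambda^2\big(16\alpha\Lambda^2d+\sqrt{2\alpha d}\big).$$
If $\alpha\le1/(5\Lambda^2)$, then w.o.p. $T_\alpha$ is nonexpansive on the $P$-unit ball about each $w'_{lJ}$. By induction, when $\sum_l\|e_l\|_P<1$ the algorithm stays within that distance of $w'$.

Choose $t=O(\log(d/\delta'))$ and $1/\alpha=(d/\delta')^{O(1)}$ so that both expected errors are at most $\delta'^2/4$. By Markov's inequality, the algorithm ends within $P$-distance $\delta'$ of $w_K$ with probability at least $1-2\delta'$.

*(a)* Let $h=M\langle1_c\rangle_w$. Lemmas 5 and 7 give $\mathbb Eh(w_K)\approx\mathbb E[n_c\mid y]$, so the bias is below $\delta/4$ for large $A$. On $\mathcal K_\theta$ with $\theta\in\mathcal C$, Lemma 1 and (7) give
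$$|u\cdot\nabla h|=M|\mathrm{Cov}_w(1_c,u\cdot X)|\le L_c\|u\|_P,\qquad L_c=O\big(\Lambda^{3/2}\sqrt{1+n_c^*}\big).$$
Integrating from $0$ to $w_K$ shows that $h(w_K)-n_c^*$ has second moment at most $64d^2L_c^2$.

By Chebyshev's inequality, the average of $R=(d/\delta)^{O(1)}$ independent copies is within $\frac\delta4\sqrt{1+n_c^*}$ of its mean, except with probability $\delta/2$. Now take $\delta'=(\delta/d)^{O(1)}$ with $2R\delta'\le\delta/4$ and $L_c\delta'\le\frac\delta4\sqrt{1+n_c^*}$. The coupling transfers the estimate to Algorithm 1.

*(b)* Apply the same argument to the coordinate $c$ of $w$, using $\mathbb EZ=(n_O^*-\mathbb E[n_O\mid y])/\sigma$.

*(c)* By (2), it suffices to estimate $Q(1)$, where $Q(a)=\mathbb E_{p^*}e^{-a|S|^2/2}$. Jensen's inequality gives $-\delta/2\le\log Q(\delta/M)\le0$.

For $a\le1$, replacing $X$ by $\sqrt aX$ preserves all our hypotheses. If $Z_a$ is the resulting version of $Z$, then
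$$\frac{d\log Q(a)}{d\log a}=-\tfrac12\big(d+\mathbb E[Z_a\cdot Z_a]\big).$$
In each run, draw $\log a$ uniformly from $[\log(\delta/M),0]$ and record $\mathrm{Re}(w\cdot w)$. Lemma 7 controls the bias. Lemma 4 and Gaussian concentration give $\mathbb E|w_K|^4=O(d^4)$, and the coupling changes the recorded value by at most $\delta'(2|w_K|+1)$. Taking $R$ and $1/\delta'$ polynomial in $d\log(2M)/\delta$ therefore estimates the integral within $\delta/2$, with probability at least $1-\delta$. ∎

The tree structure was used only to compute marginals of $p_w$. The theorem therefore also holds for junction trees, at the usual cost per BP call.

## 4. Evaluation

We assess the theorem analytically. We show that NLBP alone does not meet its guarantee, and that the noise condition cannot be relaxed by more than its logarithmic factor.

### 4.1. Accuracy of NLBP

Take one variable with states $0,1,\dots,L$, where $L=M^3$. Let $p(0)=1/2$ and $p(j)=1/(2L)$ for $j\ge1$. Observe cells $1,\dots,L$, with $y_j=M/(2L)$ and $\sigma\ge1$. The observation equals its prior mean, so $\lambda^*=0$ and $n_0^*=M/2$.

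Suppose $k$ individuals lie outside state $0$. With probability at least $1-1/M$ they occupy distinct states, and then $|n_O-y|^2=k-kM/L+|y|^2$. Collisions only increase this value. The likelihood of $k$ is therefore proportional to $e^{-k/(2\sigma^2)}(1+O(1/M))$, and
$$\mathbb E[n_0\mid y]=\frac{M}{1+e^{-1/(2\sigma^2)}}+O(1).$$
At the noise level (4) with constant $\delta$, NLBP misplaces $\Theta(M/\log M)$ individuals. The error of Algorithm 1 is at most $\delta\sqrt M$ with probability at least $1-\delta$.

### 4.2. Hardness at Lower Noise

The next argument is a gap version of the reduction of Sheldon et al. (2013).

**Theorem 2.** *There is $c_0>0$ such that, for $\sigma=c_0\Delta$, no randomized algorithm running in time polynomial in $M$, $1/\delta$ and the model size achieves guarantee (a) or (c), unless $\mathrm{NP}=\mathrm{RP}$. For each fixed $r\ge1$, this holds on trees with $3r+3$ edges and all edge tables observed.*

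*Proof.* Petrank (1994) gives constants $\kappa$ and $\gamma>0$ for which the following problem is NP-hard. The input is a three-dimensional matching instance on three sets of size $M$, with each element in at most $\kappa$ triples. One must distinguish instances with a perfect matching from those with no matching larger than $(1-\gamma)M$.

Let the root variable be a uniformly random triple. Attach three paths of $r+1$ edges, each copying one element of the triple along its length. Then $\Delta^2\le12r$. Set $y$ to zero on the three root edges and to the identity matrix on the others. If $n_e$ counts the individuals whose triple contains element $e$, then
$$|n_O-y|^2\ge3M+r\sum_e(n_e-1)^2,$$
with equality for a perfect matching.

Put $Y=(2\pi\sigma^2)^{d/2}e^{3M/(2\sigma^2)}p(y)$. If a perfect matching exists, then $Y\ge M!/(\kappa M)^M\ge(e\kappa)^{-M}$. In any population, deleting at most $\sum_e(n_e-1)^2$ individuals leaves a matching. So in the other case this sum is always at least $\gamma M$, and $Y\le e^{-\gamma M/(24c_0^2)}$. For small $c_0$, guarantee (c) separates the two cases.

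Guarantee (a) implies (c) on these models. Let $c$ be a root-edge cell identifying the configuration $x$, and let $p^{(M)}$ denote the likelihood at population size $M$. Then
$$\mathbb E[n_c\mid y]/M=p(x)\,p^{(M-1)}(y-s(x))/p^{(M)}(y).$$
For some $x$ the left side is at least the reciprocal of the number of triples, so (a) estimates it with small relative error. Repeating this until the population is empty recovers $p^{(M)}(y)$. ∎

## 5. Conclusion

Under Gaussian evidence, imaginary noise turns NLBP from a relaxation into an algorithm for the true posterior mean and likelihood. The guarantee is uniform over potentials and observations. Once the NLBP fixed point is known, the number of BP calls needed for the mean is independent of the population size. The noise condition is optimal up to a factor $O(\sqrt{\log(Md/\delta)})$ unless $\mathrm{NP}=\mathrm{RP}$.

Our constants and exponents are large, and we have not tested the algorithm numerically. The proof uses the Gaussian form of the evidence, and does not cover the Laplace and Poisson models studied by Sun et al.
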